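# Optimal Accuracy and Number of Transmissions in Distributed Stochastic Nonconvex Optimization with Highly Smooth Costs

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study agents that minimize an average of nonconvex costs over a known strongly connected digraph, using stochastic gradients of bounded variance. The costs have Lipschitz derivatives of orders $1,\dots,q$ for a fixed $q\ge3$. The error is the expected squared gradient norm, averaged over all points at which the agents sample. For a fixed network and large $K$ and $M$, we prove that the minimax error after $K$ iterations with $M$ expected transmissions is $\Theta(K^{-6/11}+M^{-6/5})$, where the worst case ranges over all dimensions. The lower bound covers every randomized event-triggered algorithm. Thus $\Theta(K^{5/11})$ transmissions are necessary and sufficient for the optimal rate, whereas periodic communication needs $\Omega(K^{6/11})$. With exact values and gradients, our method finds an $\varepsilon$-stationary point in $O(\varepsilon^{-5/3})$ evaluations, which removes the logarithm from the best known bound.

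**key words:** *distributed stochastic algorithm, event-triggered communication, higher-order smoothness, minimax rate*

## 1. Introduction

A multiagent system that learns from streaming data consumes both samples and transmissions. Event-triggered communication aims to save transmissions without slowing convergence. Singh et al. [1] and Zhai et al. [2] applied it to stochastic gradient descent. Ishikawa, Hayashi, and Takai [3] combined it with the stochastic gradient-tracking method analyzed by Xin et al. [4]. They measure performance by the time-averaged gradient

$$R_K=\frac1{nK}\sum_{i=1}^n\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x^i_k)\|^2, \tag{1}$$

where $x^i_k$ is the estimate at which agent $i$ samples a gradient. Since every sampled point is charged, (1) is a local regret in the sense of Hazan et al. [5].

These methods have the rate $O(K^{-1/2})$, which is optimal when only the gradient is Lipschitz [6]. However, the experiments in [3] use truncated quartic polynomials and logistic losses, which are much smoother in the region of interest. Moreover, the saving in communication is shown there only numerically. This raises two questions: how small can (1) be for highly smooth costs, and how many transmissions does that require?

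Higher-order smoothness is known to help when only an output point is judged. With exact values and gradients, Carmon et al. [7] find an $\varepsilon$-stationary point in $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ evaluations if the gradient and the third derivative are Lipschitz. Xiong et al. [8] gave a parameter-free version with the same logarithm. Zhou [9], improving on [10], proved the lower bound $\Omega(\varepsilon^{-5/3})$, which was extended to randomized algorithms in [11], [12]. With noisy gradients, He [13] extended the method of Cutkosky and Mehta [14] and obtained an output with expected gradient norm $\tilde O(K^{-q/(3q+1)})$. These two methods sample at extrapolated points that their guarantees do not cover, so they do not bound (1).

We answer both questions for every fixed $q\ge3$. Let $\Delta$ bound the initial gap and $\nu^2$ the noise variance, with the Lipschitz constants normalized to one. Let $R^*(K,M)$ be the minimax value of (1), over all dimensions, under a budget of $M$ expected transmissions in the whole network. For $n\ge2$ and large $K$ and $M$, Theorems 1 and 3 give

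$$c_q\left[\Big(\frac{\Delta\nu^2}{nK}\Big)^{6/11}+\Big(\frac{\Delta}{M}\Big)^{6/5}\right]\le R^*(K,M)\le C\left[\Big(\frac{\Delta\nu^2}{nK}\Big)^{6/11}+\Big(\frac{n\Delta}{M}\Big)^{6/5}\right]. \tag{2}$$

The first term is sharp in $\Delta$, $\nu$, $n$, and $K$. The second is sharp for fixed $n$. In contrast with the bound of [13], smoothness beyond the third order does not improve the exponents. We also prove the following.

- The rate $k^{-6/11}$ is attainable in expectation at every sufficiently late iteration $k$ of every agent, without knowing the horizon (Theorem 2).
- The logarithm in [7] is unnecessary (Corollary 1). Together with [9], this determines the deterministic first-order complexity at high accuracy up to a constant factor.
- Periodic communication needs polynomially more transmissions to reach the optimal rate (Corollary 2).

The main difficulty is the upper bound. The methods in [7], [8] compare function values to locate a violation of convexity and to verify a long step. Here such comparisons would have to be made from noisy gradients, and every sample would be charged in (1). We avoid them. A threshold test certifies a violation only *on average* over a trajectory. We then make a random extrapolation whose expected effect is *linear* in that violation, so nothing has to be located or verified.

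The idea of exploiting a failure of convexity by an asymmetric step is from [7]. We also use restarts driven by accumulated movement [15], a trapezoidal estimate [16], and recursive regularization [17], [18]. Our lower bound uses a variant of Zhou's block chain [9] with the potential of [10]. It also uses probabilistic revelation of coordinates [6], random rotation [19], and the splitting of a chain between agents [20].

Section 2 gives the model and the algorithm, and Section 3 analyzes the algorithm. Section 4 constructs the worst-case example. Section 5 discusses what remains open.

## 2. Threshold-Restarted Stochastic Gradient Method

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of multilinear forms. The letter $C$ denotes universal constants that may change between occurrences. The meaning of "sufficiently large" may depend on $n$, $\Delta$, and $\nu$, but not on the dimension $p$.

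A group of $n\ge2$ agents seeks a stationary point of

$$F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^p.$$

Fix an integer $q\ge3$ and numbers $\Delta,\nu>0$.

**Assumption 1:** The derivatives of orders $1,\dots,q$ of each $f_i$ are 1-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2:** The communication digraph is strongly connected and known to the agents.

**Assumption 3:** The samples $\xi^i_k$ are independent and, for each $i$, identically distributed in $k$. For every $x$,
$$\mathbb E\,g_i(x,\xi^i_k)=\nabla f_i(x),\qquad \mathbb E\|g_i(x,\xi^i_k)-\nabla f_i(x)\|^2\le\nu^2.$$

Other Lipschitz constants are reduced to one by scaling. Our upper bounds use Assumption 1 only for $F$ and only with $q=3$.

An *algorithm* specifies the following rules for each dimension. At iteration $k$, agent $i$ chooses $x^i_k$ and observes $g_i(x^i_k,\xi^i_k)$. It may then broadcast an arbitrary message to its out-neighbors, which counts as one transmission. Its decisions are measurable functions of a common random seed and all its observations, including the silence of its neighbors. Every event-triggering rule is therefore allowed. We write $M_K$ for the expected total number of transmissions in the first $K$ iterations.

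Our method uses the network through *queries*. Fix a root agent, a spanning out-tree, and a spanning in-tree. To query $y$ with variance $\sigma^2$, the root sends $y$ and $b=\lceil\nu^2/(n\sigma^2)\rceil$ down the out-tree. After $n$ iterations, all agents adopt $y$ as their estimate and keep it until the next point is adopted. The sums of their first $b$ samples at $y$ are added along the in-tree.

The root thus obtains $\nabla F(y)+\zeta$, where, given the past, $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le\sigma^2$. A query uses at most $2n$ transmissions, and the agents hold $y$ for at most

$$\frac{\nu^2}{n\sigma^2}+4n \tag{3}$$

iterations. The initial estimate and the first query point are $0$. If $h-F$ is a known quadratic, the root can query $\nabla h$ in the same way.

Algorithm 1 alternates gradient steps and momentum steps until an accumulated quantity crosses the threshold $E$. A run that stops in this way, or by the safeguard in line 5, is said to *fire*. Otherwise it is *quiet*.

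---
**Algorithm 1** $\mathrm{Run}(h,c,E,N,\sigma)$

Set $y_0=c$ and $v_0=0$. All queries are to $\nabla h$ with variance $\sigma^2$. For $t=0,\dots,N-1$:

1. Query $y_t$ and call the answer $a_t$.
2. Let $\tilde a_t$ be the projection of $a_t$ onto the ball of radius $\sqrt E$ about $0$.
3. If $\|v_t\|^2+\sum_{s\le t}\|a_s\|^2>E$, fire and return $w=y_t-\tilde a_t/8$.
4. Query $z_t=y_t-a_t/8$ and call the answer $b_t$.
5. If $\|b_t\|>2\sqrt E$, fire and return $w=c$.
6. Set $v_{t+1}=v_t-(a_t+b_t)/16$ and $y_{t+1}=z_t+v_{t+1}$.

If the run is quiet, return the list $\mathcal P=(y_0,z_0,\dots,y_{N-1},z_{N-1})$.

---

Algorithm 2 calls these runs with decreasing thresholds. Its constants, which we have not optimized, are $m=2^{20}$, $\kappa=m^{-2}$, and $\delta=10^{-5}m^{-2}$. For an integer $J\ge1$, put

$$N=32^J,\qquad E_0=\kappa^2N^{-4},\qquad\varepsilon=\kappa N^{-3}.$$

We call $\varepsilon$ *admissible* if $E_0\le\Delta\le N$. This holds for all large $J$, and consecutive admissible values have ratio $32^3$. For $0\le j\le J$, put

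$$N_j=8^{-j}N,\qquad E_j=256^{-j}E_0,\qquad\sigma_j^2=4^{-j}\delta^2E_j/N_j,\qquad r_j=N_j\sqrt{E_j}.$$

Then

$$r_j=128^{-j}\kappa/N,\qquad \sqrt{E_j}/N_j=2^{-j}\varepsilon,\qquad E_j/N_j=32^{J-j}\varepsilon^2. \tag{4}$$

For $\lambda\ge1$, let $D(\lambda)$ be the distribution with mean zero on the two roots of $\theta^2=\theta+\lambda$.

---
**Algorithm 2** $\mathrm{Search}(\varepsilon)$

Set $x=0$ and repeat the following *cycle*.

1. Query $\nabla F(x)$ with variance $\sigma_0^2$ and call the answer $g$. Set $c=c_0=x-g$ and $h_0=F$.
2. (Level 0.) Call $\mathrm{Run}(h_0,c,E_0,N_0,\sigma_0)$. If it fires, set $x$ to its output and end the cycle. Otherwise store its list as $\mathcal P_0$.
3. (Levels $j=1,\dots,J$.) Set $c_j=c$ and $h_j=h_{j-1}+\|\cdot-c_j\|^2/(2N_j^2)$. Call $\mathrm{Run}(h_j,c,E_j,N_j,\sigma_j)$ repeatedly, replacing $c$ by the output after each firing, until one of the following occurs.
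   - A run is quiet. Store its list as $\mathcal P_j$ and continue.
   - $m$ runs of this level have fired. Draw $y$ uniformly from $\mathcal P_{j-1}$ and, independently, $\theta\sim D(4E_0/E_{j-1})$. Set $x=y+\theta(c-y)$ and end the cycle.
4. Set $x=c_0$ and draw $\hat x$ uniformly from $\mathcal P_J$. Query $\nabla F(\hat x)$ five times with variance $\varepsilon^2/N$. If every answer has norm at most $30m\varepsilon$, *accept* $\hat x$ and stop.

---

After acceptance, the root distributes $\hat x$, and all agents hold it in silence. The threshold crossings determine the batch lengths and hence the transmission times, so the method is self-triggered.

## 3. Convergence Analysis

We begin with a single run. Up to a noise term, a firing decreases the cost, and a quiet run gives a lower bound on the averaged linearization of the cost.

**Lemma 1:** Let $h$ have a 2-Lipschitz gradient and a 1-Lipschitz Hessian. Suppose that $N\sqrt E\le1/100$ and $N\sigma^2\le E$. Then $\mathrm{Run}(h,c,E,N,\sigma)$ has an associated random variable $Z\ge0$, whose expectation given the past is at most $8\sigma\sqrt{NE}$, such that the following hold.

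(a) All query points, and the output $w$ if there is one, lie within $2N\sqrt E$ of $c$.

(b) If the run fires, then
$$h(w)\le h(c)-\frac E{100}+Z,\qquad\|\nabla h(w)\|\le\|\nabla h(c)\|+5\sqrt E+\sqrt Z.$$

(c) If the run is quiet, then $h(y)\le h(c)+E+Z$ for all $y\in\mathcal P$. Moreover, for every $u\in\mathbb R^p$, with $\rho=\|u-c\|/(N\sqrt E)$,
$$\frac1{2N}\sum_{y\in\mathcal P}\big[h(y)+\langle\nabla h(y),u-y\rangle\big]\ge h(c)-(38+10\rho)E-(3+\rho)Z. \tag{5}$$

(d) The sum of $\|\nabla h\|^2$ over the query points is at most $\|\nabla h(c)\|^2+40(E+Z)$. If the run is quiet, it is at most $6(E+Z)$.

**Proof:** If step $t$ reaches line 6, then $\|v_t\|,\|a_t\|\le\sqrt E$ and $\|b_t\|\le2\sqrt E$. Hence $\|v_{t+1}\|\le\frac{19}{16}\sqrt E$, and the path $y_t,z_t,y_{t+1}$ has length at most $\frac32\sqrt E$. This proves (a).

Let $\zeta^{(l)}$ be the error of the $l$-th query, and let $v^{(l)}$ be the velocity $v_t$ of the step that makes this query. Define

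$$Z=\sum_l\|\zeta^{(l)}\|^2+\max_L\Big|\frac12\sum_{l\le L}\langle\zeta^{(l)},v^{(l)}\rangle\Big|+\sqrt E\max_L\Big\|\sum_{l\le L}\zeta^{(l)}\Big\|.$$

There are at most $2N$ queries, and $v^{(l)}$ is determined before the $l$-th one. Doob's inequality gives $\mathbb EZ\le2N\sigma^2+4\sqrt2\,\sigma\sqrt{NE}\le8\sigma\sqrt{NE}$.

*Energy estimate.* Put $A_t=\nabla h(y_t)$ and $B_t=\nabla h(z_t)$. Let $\omega_t^2$ be the sum of the squared query errors in step $t$. Define

$$\bar g_t=\frac{a_t+b_t}2,\qquad\bar\zeta_t=\bar g_t-\frac{A_t+B_t}2,\qquad P_t=h(y_t)+4\|v_t\|^2-\frac12\langle A_t,v_t\rangle.$$

Consider a completed step. The trapezoidal rule gives

$$h(y_{t+1})=h(z_t)+\tfrac12\langle B_t+A_{t+1},v_{t+1}\rangle+e_t,\qquad|e_t|\le\|v_{t+1}\|^3/12,$$

so that $\sum_t|e_t|\le E/400$. Substituting $v_{t+1}=v_t-\bar g_t/8$, we obtain

$$P_{t+1}-P_t=h(z_t)-h(y_t)-\langle\bar\zeta_t,v_t\rangle+\tfrac1{16}\langle\bar g_t-B_t,\bar g_t\rangle+e_t. \tag{6}$$

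Smoothness gives $\|A_t-B_t\|\le\|a_t\|/4$ and

$$\big|h(z_t)-h(y_t)+\tfrac18\|a_t\|^2\big|\le\tfrac1{64}\|a_t\|^2+\tfrac18\omega_t\|a_t\|. \tag{7}$$

In particular, $\|\bar g_t-B_t\|\le\frac18\|a_t\|+\omega_t$ and $\|\bar g_t\|\le\frac98\|a_t\|+\omega_t$. Inserting these bounds in (6) yields

$$\begin{aligned}\big|P_{t+1}-P_t+\tfrac18\|a_t\|^2+\langle\bar\zeta_t,v_t\rangle-e_t\big|&\le\tfrac{25}{1024}\|a_t\|^2+\tfrac{13}{64}\omega_t\|a_t\|+\tfrac1{16}\omega_t^2\\&\le\tfrac1{16}\|a_t\|^2+\tfrac12\omega_t^2.\end{aligned} \tag{8}$$

For $t\ge1$, we also have

$$\|A_t\|\le\|B_{t-1}\|+2\|v_t\|\le\tfrac54\|a_{t-1}\|+\omega_{t-1}+2\|v_t\|\le4\sqrt E+\sqrt Z. \tag{9}$$

The middle bound in (9) implies $\frac12|\langle A_t,v_t\rangle|\le\frac72\|v_t\|^2+\frac1{20}\|a_{t-1}\|^2+\frac18\omega_{t-1}^2$.

Put $Q_t=\|v_t\|^2+\sum_{s<t}\|a_s\|^2$ and $Z'_t=\sum_{s<t}\omega_s^2+|\sum_{s<t}\langle\bar\zeta_s,v_s\rangle|$, and note that $Z'_t+\omega_t^2\le Z$. Summing (8) from $P_0=h(c)$ gives, for every step $t$ that is started,

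$$-8Q_t-Z'_t-\frac E{400}\le h(y_t)-h(c)\le-\frac{Q_t}{80}+Z'_t+\frac E{400}. \tag{10}$$

*Part (b).* Suppose that the run fires in line 3 of step $t$. Then $Q_t+\|\tilde a_t\|^2\ge E$. Since $\langle a_t,\tilde a_t\rangle\ge\|\tilde a_t\|^2$,

$$h(w)\le h(y_t)-\tfrac7{64}\|\tilde a_t\|^2+\tfrac18\omega_t\|\tilde a_t\|\le h(y_t)-\tfrac1{80}\|\tilde a_t\|^2+\omega_t^2.$$

With (10), this gives the decrease. The gradient bound follows from $\|\nabla h(w)\|\le\|A_t\|+\sqrt E/4$, using (9) if $t\ge1$.

If the run fires in line 5, then $2\sqrt E<\frac54\sqrt E+\sqrt2\,\omega_t$. Hence $Z\ge E/4$, and (b) holds with $w=c$.

*Part (c).* In a quiet run, $Q_t\le E$ and $\|a_t\|^2\le E$ for $t<N$. By (7) and (10),

$$h(c)-9E-Z\le h(y)\le h(c)+E+Z\qquad(y\in\mathcal P). \tag{11}$$

Write $\mathcal P=(y^{(1)},\dots,y^{(2N)})$ and $W_L=\sum_{l\le L}\nabla h(y^{(l)})$. Each partial sum of the answers equals $-16v_t$ or $-16v_t+a_t$, and it has norm at most $19\sqrt E$. Thus $\|W_L\|\le19\sqrt E+Z/\sqrt E$. Summation by parts gives

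$$\sum_l\langle\nabla h(y^{(l)}),u-y^{(l)}\rangle=\langle W_{2N},u-y^{(2N)}\rangle+\sum_{L<2N}\langle W_L,y^{(L+1)}-y^{(L)}\rangle.$$

The path has length at most $\frac32N\sqrt E$, so the right side is at least $-(19E+Z)(\rho+3)N$. Together with (11), this proves (5).

*Part (d).* A step that passes line 3 satisfies $\|A_t\|^2+\|B_t\|^2\le6\|a_t\|^2+4\omega_t^2$. These steps contribute at most $6(E+Z)$ in total. There is at most one other query point, which either equals $c$ or satisfies (9). □

The following lemma converts a violation of convexity into an expected decrease. It does not require the sign of the violation to be known.

**Lemma 2:** Let $y,w\in\mathbb R^p$ and $V=F(w)-F(y)-\langle\nabla F(y),w-y\rangle$. If $\lambda\ge1$ and $\theta\sim D(\lambda)$, then, under Assumption 1,

$$\mathbb E\,F(y+\theta(w-y))\le F(y)+\lambda V+\tfrac18\lambda^2\|w-y\|^4.$$

**Proof:** From $\mathbb E\theta=0$ and $\theta^2=\theta+\lambda$, we get $\mathbb E\theta^2=\mathbb E\theta^3=\lambda$ and $\mathbb E\theta^4=\lambda+\lambda^2$. By Taylor's theorem,

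$$F(y+s(w-y))=F(y)+d_1s+d_2s^2+d_3s^3+e(s),\qquad|e(s)|\le s^4\|w-y\|^4/24.$$

Since $V=d_2+d_3+e(1)$, the expectation equals $F(y)+\lambda V-\lambda e(1)+\mathbb E\,e(\theta)$. The claim follows from $2\lambda+\lambda^2\le3\lambda^2$. □

We now combine these lemmas over one cycle. Define the *charge* of a query at $y$ with variance $\sigma^2$ as

$$1+\frac{\|\nabla F(y)\|^2+\varepsilon^2}{\sigma^2}.$$

Its three terms will control the transmissions, the error (1), and the elapsed time.

**Lemma 3:** Let Assumptions 1–3 hold. Consider a cycle that starts at $x$ and leaves the value $x^+$ in that variable. Given the past,

$$\mathbb EF(x^+)\le F(x)-\frac12\|\nabla F(x)\|^2-\frac{E_0}{200}+\frac{E_0}{100}\,\mathbb P(\text{accept}), \tag{12}$$

and the expected charge of the cycle is at most $CN(1+\|\nabla F(x)\|^2/E_0)$.

**Proof:** Lemma 1 applies to every run, because $\sum_{j\ge1}N_j^{-2}\le1$ and $r_j\le1/100$. Let $Z_j$ be the sum of the variables $Z$ over the runs of level $j$, with $Z_j=0$ if that level is not reached. Put $Y=\sum_jZ_j/E_j$. Each level has at most $m$ runs, so

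$$\mathbb EZ_j\le8m\delta\,2^{-j}E_j,\qquad\mathbb EY\le16m\delta\le1.$$

By Lemma 1(a), the points of level $j$ lie within $2mr_j$ of $c_j$. Hence they lie within $3mr_l$ of $c_l$ for each $l\le j$. By (4), at these points

$$\|\nabla h_j-\nabla F\|\le\sum_{l=1}^j\frac{3mr_l}{N_l^2}\le3m\varepsilon. \tag{13}$$

Line 1 is a stochastic gradient step, so

$$\mathbb EF(c_0)\le F(x)-\tfrac12\|\nabla F(x)\|^2+\tfrac12\sigma_0^2,\qquad\mathbb E\|\nabla F(c_0)\|^2\le4\|\nabla F(x)\|^2+2\sigma_0^2. \tag{14}$$

*Cycles that end in line 2 or 3.* We claim that, after averaging over $y$ and $\theta$ if they are drawn,

$$F(x^+)\le F(c_0)-\frac{E_0}{100}+5mE_0Y. \tag{15}$$

For line 2, this is Lemma 1(b). Suppose instead that level $j\ge1$ fires $m$ times, with final output $w$. Write $h=h_{j-1}$, $E'=E_{j-1}=256E_j$, and $\rho=\|w-c_j\|/r_{j-1}\le m/64$. We have $h_j(c_j)=h(c_j)$ and $h_j(w)=h(w)+32\rho^2E'$. Applying Lemma 1(b) $m$ times gives

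$$h(w)\le h(c_j)-40E'-32\rho^2E'+Z_j. \tag{16}$$

Let $V(y)=F(w)-F(y)-\langle\nabla F(y),w-y\rangle$. Since $h-F$ is convex, $V(y)$ is at most the same expression with $h$ in place of $F$. The quiet run of level $j-1$ started at $c_j$. Therefore (5) with $u=w$, combined with (16) and $10\rho-32\rho^2\le1$, gives

$$\frac1{2N_{j-1}}\sum_{y\in\mathcal P_{j-1}}V(y)\le-E'+Z_j+(3+\rho)Z_{j-1}\le E'(-1+mY). \tag{17}$$

Next, apply Lemma 1(b) to the firings at levels below $j$, and Lemma 1(c) to the quiet run of level $j-1$. Since $h_l(c_l)=h_{l-1}(c_l)$, every $y\in\mathcal P_{j-1}$ satisfies

$$F(y)\le h(y)\le F(c_0)+E_0(1+Y).$$

Finally, $\|w-y\|\le mr_{j-1}$. With $\lambda=4E_0/E'$, this gives

$$\tfrac18\lambda^2\|w-y\|^4\le2m^4N^4E_0^2=2E_0.$$

By Lemma 2 and (17), the average of $F(x^+)$ is at most

$$F(c_0)+E_0(1+Y)+4E_0(-1+mY)+2E_0.$$

This proves (15).

*Cycles that reach line 4.* Let $\mathcal T$ be this event, on which $x^+=c_0$. Lemma 1(d), (13), and $E_J/N_J=\varepsilon^2$ give

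$$\mathbb E\big[\|\nabla F(\hat x)\|^2\mathbf 1_{\mathcal T}\big]\le6\varepsilon^2(1+\mathbb EY)+18m^2\varepsilon^2\le20m^2\varepsilon^2. \tag{18}$$

By Markov's inequality, the probability of reaching line 4 without accepting is at most $5\cdot21/900\le1/8$. Hence $\mathbb P(\mathcal T^c)\ge7/8-\mathbb P(\text{accept})$. Since $\frac12\sigma_0^2+5mE_0\,\mathbb EY\le E_0/1000$, the bounds (14) and (15) imply (12).

*Charge.* Suppose that level $j\ge1$ is reached. By Lemma 1(d),

$$\|\nabla h_j(c_j)\|^2=\|\nabla h_{j-1}(c_j)\|^2\le6(E_{j-1}+Z_{j-1}).$$

By Lemma 1(b) and (d), the sum of $\|\nabla h_j\|^2$ over the queries of level $j$ is then at most $C(E_j+Z_{j-1}+Z_j)$. The level has at most $2mN_j$ queries, and $N_j\varepsilon^2\le E_j$. Using (13), its expected charge is at most

$$C(N_j+E_j/\sigma_j^2)\le C\,2^{-j}N.$$

By (14) and Lemma 1(d), lines 1 and 2 contribute at most $CN(1+\|\nabla F(x)\|^2/E_0)$. By (18), line 4 contributes at most $CN$. Summing these contributions completes the proof. □

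Summing over the cycles gives the guarantee for the whole search.

**Lemma 4:** Let Assumptions 1–3 hold and let $\varepsilon$ be admissible. Then Algorithm 2 stops almost surely, and the following hold.

(a) Its expected total charge is at most $C\Delta\varepsilon^{-5/3}$.

(b) The expected sum of $\|\nabla F\|^2$ over its queries is at most $C\Delta$.

(c) The accepted point satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le C\varepsilon^2$.

**Proof:** Sum (12) over those of the first $S$ cycles that are executed, and let $S\to\infty$. Acceptance occurs at most once, so

$$\mathbb E\sum_{\text{cycles}}\Big[\frac12\|\nabla F(x)\|^2+\frac{E_0}{200}\Big]\le\Delta+\frac{E_0}{100}\le2\Delta.$$

Thus the expected number of cycles is at most $C\Delta N^4$. By Lemma 3, the expected total charge is at most $CN\Delta/E_0\le C\Delta\varepsilon^{-5/3}$, which is (a). Every query has variance at most $E_0/N$, so (b) follows.

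For (c), consider a candidate with $G=\|\nabla F(\hat x)\|\ge60m\varepsilon$. It is accepted only if all five errors have norm at least $G/2$. By Chebyshev's inequality, this has probability at most $(4\varepsilon^2/(NG^2))^5$. Multiplied by $G^2$, this probability is at most $4\varepsilon^2N^{-5}$. Summing over the cycles gives

$$\mathbb E\|\nabla F(\hat x)\|^2\le(60m\varepsilon)^2+C\Delta\varepsilon^2/N\le C\varepsilon^2.\qquad\square$$

We can now prove the upper bound in (2).

**Theorem 1:** For all sufficiently large $K$ and $M$, there is an algorithm that, in every dimension and under Assumptions 1–3, satisfies $M_K\le M$ and

$$R_K\le C\left[\Big(\frac{\Delta\nu^2}{nK}\Big)^{6/11}+\Big(\frac{n\Delta}M\Big)^{6/5}\right].$$

**Proof:** Run Algorithm 2 on an infinite time axis and keep the first $K$ iterations. By (3) and Lemma 4, the expected sum of one agent's squared gradient norms before $\hat x$ is adopted is at most

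$$C\big(\Delta\nu^2\varepsilon^{-5/3}/n+n\Delta\big). \tag{19}$$

Consequently, for a universal constant $C_1$,

$$R_K\le C\Big(\frac{\Delta\nu^2}{nK}\varepsilon^{-5/3}+\frac{n\Delta}K+\varepsilon^2\Big),\qquad M_K\le C_1n\Delta\varepsilon^{-5/3}.$$

Take the smallest admissible $\varepsilon$ that is at least $\max\{(\Delta\nu^2/(nK))^{3/11},(C_1n\Delta/M)^{3/5}\}$. For large $K$, the term $n\Delta/K$ is at most $\varepsilon^2$. □

The next theorem removes both the time average and the knowledge of the horizon.

**Theorem 2:** There is a single algorithm that, in every dimension and under Assumptions 1–3, satisfies

$$\mathbb E\|\nabla F(x^i_k)\|^2\le C\Big(\frac{\Delta\nu^2}{nk}\Big)^{6/11},\qquad M_k\le Cn\Delta\Big(\frac{nk}{\Delta\nu^2}\Big)^{5/11}$$

for every agent $i$ and every sufficiently large $k$.

**Proof:** Epoch $s$ consists of the iterations $2^s\le k<2^{s+1}$. Let $\varepsilon_s$ be the smallest admissible value that is at least $C_2(\Delta\nu^2/(n2^s))^{3/11}$. By (3) and Lemma 4(a), the expected duration of $\mathrm{Search}(\varepsilon_s)$, including the distribution of its output, is at most

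$$C\big(\Delta\nu^2\varepsilon_s^{-11/3}/n+n\Delta\varepsilon_s^{-5/3}\big).$$

Choose the universal constant $C_2$, and then $s_0$, so that this is at most $2^s/16$ for $s\ge s_0$.

The agents hold $X_{s_0}=0$ until epoch $s_0$. In epoch $s\ge s_0$, they wait for a common random delay that is uniform on $\{0,\dots,2^{s-1}-1\}$. They then start $\mathrm{Search}(\varepsilon_s)$ afresh and abandon it if it has not finished after $2^{s-1}$ iterations. At all other times in the epoch, they hold $X_s$. Let $X_{s+1}$ be the output if the search finishes, and $X_s$ otherwise.

The search is abandoned with probability at most $1/8$, independently of $X_s$. By Lemma 4(c),

$$\mathbb E\|\nabla F(X_{s+1})\|^2\le C\varepsilon_s^2+\tfrac18\,\mathbb E\|\nabla F(X_s)\|^2.$$

Since $\|\nabla F(0)\|^2\le2\Delta$ and $\varepsilon_s^2$ is of order $2^{-6s/11}$, it follows that $\mathbb E\|\nabla F(X_s)\|^2\le C\varepsilon_s^2$ for large $s$.

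The law of the search does not depend on the delay. Each of its iterations falls on a given $k$ with probability at most $2^{1-s}$. The search therefore contributes at most $2^{1-s}$ times (19) to $\mathbb E\|\nabla F(x^i_k)\|^2$, which is at most $C\varepsilon_s^2$ for large $s$. The bound on $M_k$ follows by summing $C_1n\Delta\varepsilon_s^{-5/3}$ over the epochs. □

Without noise, the same argument gives a result for a single agent that matches the lower bound of [9].

**Corollary 1:** Let $F$ have an $\ell$-Lipschitz gradient and an $\ell_3$-Lipschitz third derivative, and let $F(0)-\inf F\le\Delta$. For all $\varepsilon$ that are small enough in terms of $\ell$, $\ell_3$, and $\Delta$, a deterministic method that knows $\ell$ and $\ell_3$ finds $x$ with $\|\nabla F(x)\|\le\varepsilon$ using at most $C\Delta\ell^{1/2}\ell_3^{1/6}\varepsilon^{-5/3}$ evaluations of $F$ and $\nabla F$.

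**Proof:** Landau's inequality, applied to $s\mapsto\nabla^2F(x+sv)[u,u]$ for unit vectors $u$ and $v$, shows that the Hessian is $\sqrt{2\ell\ell_3}$-Lipschitz. Put $R=\sqrt{\ell/(2\ell_3)}$. Then $F(Rx)/(\ell R^2)$ satisfies Assumption 1 with $q=3$ and gap $\Delta/(\ell R^2)$, and the target accuracy becomes $\varepsilon/(\ell R)$. It suffices to treat this normalized case.

Run Algorithm 2 with exact gradients, so that every $Z$ vanishes. In line 3, evaluate $F$ at the at most $4N$ possible outcomes and take the best. By (14) and (15), each cycle that ends before line 4 decreases $F$ by at least $E_0/100$. When line 4 is first reached, Lemma 1(d) and (13) show that some point of $\mathcal P_J$ has gradient norm at most $4m\kappa N^{-3}$, and we return it. There are at most $1+100\Delta/E_0$ cycles, each with at most $CN$ evaluations. Take the least $J$ with $4m\kappa N^{-3}\le\varepsilon$. □

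## 4. Worst-Case Example

We now construct truncated quartic costs on which no algorithm does better. We use the following published facts.

**Lemma 5** ([10, Lemmas 2 and 3])**:** For $r\ge1$, let

$$\Upsilon_r(s)=120\int_1^s\frac{t^2(t-1)}{1+(t/r)^2}\,dt.$$

Then $\Upsilon_r\ge0$, $\Upsilon_r(0)\le10$, and $\Upsilon_r'(0)=0$. For each $l\ge1$, we have $|\Upsilon_r^{(l+1)}|\le L_lr^{3-l}$, where $L_l$ depends only on $l$. Moreover, for $B\ge1$ and $s_0=1$, the function

$$\phi(s_1,\dots,s_{B+1})=\frac12\sum_{b=1}^{B+1}(s_b-s_{b-1})^2+\sum_{b=1}^B\Upsilon_r(s_b)$$

satisfies $\|\nabla\phi(s)\|\ge1/4$ whenever $s_B=s_{B+1}=0$.

In this section, $N\ge2$ is any integer with $\Delta N^3\ge20$. Put

$$B=\lfloor\Delta N^4/20\rfloor,\qquad T=BN\ge\Delta N^5/40,\qquad d=T+N.$$

Following the idea of [9], we insert a long quadratic path between consecutive variables of $\phi$. Let $\beta_t=N^{-1/2}$ if $N$ divides $t$, and $\beta_t=1$ otherwise. For $z\in\mathbb R^d$, set $z_0=1$ and $D_t=\beta_tz_t-\beta_{t-1}z_{t-1}$, and define

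$$\psi(z)=\frac12\sum_{t=1}^dD_t^2+\frac1{N^2}\sum_{b=1}^B\Upsilon_N(z_{bN}).$$

**Lemma 6:** If $z_t=0$ for all $t\ge T$, then $\|\nabla\psi(z)\|\ge1/(8N^2)$.

**Proof:** Put $s_b=z_{bN}$. For $1\le b\le B$, telescoping gives

$$\frac{2s_b-s_{b-1}-s_{b+1}}{\sqrt N}=\sum_{|l|<N}(N-|l|)(D_{bN+l}-D_{bN+l+1}).$$

For $1\le t<d$, the derivative $\partial_t\psi$ equals $\beta_t(D_t-D_{t+1})$, plus $N^{-2}\Upsilon_N'(z_t)$ if $N$ divides $t$. Hence, with $r=N$,

$$\partial_b\phi(s)=N^2\Big[\partial_{bN}\psi+\sum_{0<|l|<N}\frac{N-|l|}{N^{3/2}}\,\partial_{bN+l}\psi\Big].$$

The squares of the coefficients in the bracket sum to at most 2, and each $\partial_t\psi$ occurs for at most two values of $b$. Also, $\partial_{B+1}\phi(s)=0$. Thus $\|\nabla\phi(s)\|\le2N^2\|\nabla\psi(z)\|$, and Lemma 5 applies. □

*Local costs.* Call $D_t^2/2$ the $t$-th *link*. Split the agents into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. One group owns the odd links and the other owns the even links. Let $\psi_i$ consist of the $\Upsilon_N$ terms of $\psi$ and the links owned by agent $i$, with each link multiplied by $n$ divided by the size of the group. This factor is at most 3, and $\psi=\frac1n\sum_i\psi_i$.

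If $z$ is supported on $\{1,\dots,j\}$, then $\nabla\psi_i(z)$ is supported on $\{1,\dots,j+1\}$. Furthermore, $|\partial_{j+1}\psi_i(z)|\le3|\partial_{j+1}\psi(z)|$, and $\partial_{j+1}\psi_i(z)=0$ unless agent $i$ owns link $j+1$.

Let $U\in\mathbb R^{p\times d}$ have orthonormal columns $u_1,\dots,u_d$, and put $a=(13+\max_{l\le q}L_l)^{-1}$. Define

$$f_i(x)=\frac a2\|x\|^2+\chi_i(U^{\mathsf T}x),\qquad\chi_i(z)=\frac a{N^2}\psi_i(Nz)-\frac a2\|z\|^2.$$

The $\Upsilon_N$ terms contribute at most $aN^{-4}N^{l+1}L_lN^{3-l}=aL_l$ to the derivative of order $l+1$. The links contribute at most $12a$ to the Hessian. Also, $F\ge0$ and $F(0)\le N^{-3}/2+10BN^{-4}\le\Delta$. Thus Assumption 1 holds, and $\nabla\chi_i$ is 1-Lipschitz.

Put $\eta=a/(16N^3)$. The quadratic part of $\psi$ is positive definite, and $s\Upsilon_N'(s)$ is bounded below. Hence $\langle\nabla F(x),x\rangle$ grows at least quadratically in $\|x\|$, uniformly in $p$ and $U$. We can therefore fix $\varrho$, independent of $p$ and $U$, such that

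$$\|x\|>\varrho\ \Longrightarrow\ \|\nabla F(x)\|^2\ge nK\eta^2. \tag{20}$$

*Stochastic gradients.* Put $\pi_0=1/(8nK)$, and choose $\gamma>0$ with $\gamma^2d\le\min\{\eta^2,\pi_0\nu^2/2\}$. Given $x$, let $z=U^{\mathsf T}x$. Let $j=j(x)$ be the largest $t$ with $|z_t|>\gamma$, or $0$ if there is none. Obtain $z'$ from $z$ by setting the coordinates after $j$ to zero. Then $\nabla f_i(x)=G+Hu_{j+1}+S$, where

$$G=ax+\sum_{t\le j}\partial_t\chi_i(z')u_t,\qquad H=\partial_{j+1}\chi_i(z'),\qquad S=U\big(\nabla\chi_i(z)-\nabla\chi_i(z')\big),$$

with $H=0$ if $j=d$. Let $\pi=H^2/(H^2+\nu^2/2)$. For $\xi=(\xi',\xi'')$ uniform on $[0,1]^2$, define

$$g_i(x,\xi)=G+\frac{\mathbf 1\{\xi'<\pi\}}{\pi}Hu_{j+1}+\frac{\mathbf 1\{\xi''<\pi_0\}}{\pi_0}S, \tag{21}$$

where the middle term is zero if $H=0$. This estimator is unbiased, with variance at most $\nu^2/2+\gamma^2d/\pi_0\le\nu^2$. We call $\xi'<\pi$ a *hit* and $\xi''<\pi_0$ a *leak*.

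Suppose that $j(x)<T$, and let $x'=x-U(z-z')$, so that $\|x-x'\|\le\eta$. Lemma 6 gives $\|\nabla F(x')\|\ge2\eta$, and we have $|H|\le3\|\nabla F(x')\|$. Therefore

$$j(x)<T\ \Longrightarrow\ \|\nabla F(x)\|\ge\eta\quad\text{and}\quad\pi\le72\|\nabla F(x)\|^2/\nu^2. \tag{22}$$

Thus a hit is likely only at a point that contributes substantially to (1).

*Ranks.* Give each agent a *rank*, initially zero. After a hit at $x$, its rank is raised to at least $j(x)+1$. At the end of the iteration, every rank is raised to at least the rank of each agent that transmitted. Let $\tau^i_k$ be the rank of agent $i$ at the start of iteration $k$.

The next lemma shows that the estimates cannot run ahead of the ranks, even though silence and timing carry information.

**Lemma 7:** Let $U$ be uniformly distributed, and let $p$ be large enough in terms of $n$, $K$, $d$, $\gamma$, and $\varrho$. For every algorithm, with probability at least $3/4$, either some $\|x^i_k\|$ with $k<K$ exceeds $\varrho$, or $j(x^i_k)\le\tau^i_k$ for all $i$ and all $k<K$.

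**Proof:** Fix the random seed. A *script* lists, for each $i$ and $k<K$, a value of $j$, whether there is a hit, and whether there is a transmission. Hits are allowed only when $j<d$. The number of scripts is finite and independent of $p$, and a script determines the ranks.

Each script defines a virtual execution. In it, the answers are computed from (21) with the scripted $j$, the scripted hits, and no leaks. Messages are delivered exactly at the scripted times. Their contents are those prescribed by the algorithm, or a fixed symbol if it prescribes silence.

Call a script *valid before $k$* if each of its values of $j$ before iteration $k$ is at most the corresponding rank. A virtual answer at $x$ depends only on $x$ and $u_1,\dots,u_j$, and also on $u_{j+1}$ if there is a hit. By induction, for a script valid before $k$, the virtual $x^i_k$ is a function of $u_1,\dots,u_{\tau^i_k}$ alone.

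Given these columns, each later column $u_t$ is uniform on the unit sphere of a subspace of dimension at least $p-d$. Hence, in the virtual execution,

$$\mathbb P\big(\|x^i_k\|\le\varrho,\ |\langle u_t,x^i_k\rangle|>\gamma\big)\le\frac{\varrho^2}{\gamma^2(p-d)}\qquad(t>\tau^i_k).$$

For large $p$, the union of these events over all $i$, $k$, $t$, and all scripts valid before $k$ has probability at most $1/8$. A leak occurs with probability at most $1/8$.

Without a leak, the true execution equals the virtual execution of its own script. If $k$ is the first iteration at which $j(x^i_k)>\tau^i_k$ for some $i$, this script is valid before $k$. Then either $\|x^i_k\|>\varrho$ or one of the events above occurs. □

This yields the lower bound in (2).

**Theorem 3:** There is $c_q>0$, depending only on $q$, with the following property. For any algorithm on any network with $n\ge2$ agents, let $\bar R_K$ be the supremum of $R_K$ over all dimensions and all instances satisfying Assumptions 1 and 3.

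(a) If $K$ is sufficiently large, then $\bar R_K\ge c_q(\Delta\nu^2/(nK))^{6/11}$.

(b) If $K\ge1$, $M$ is sufficiently large, and $M_K\le M$ on all these instances, then $\bar R_K\ge c_q(\Delta/M)^{6/5}$.

**Proof:** Use the random instance above. Let $\mathsf h$ be the number of hits at points with $j(x)<T$, and let $\mathsf m$ be the number of transmissions. By (22), $\mathbb E\mathsf h\le72nK\bar R_K/\nu^2$.

Suppose that $j(x^i_k)\le\tau^i_k$ always holds and that some rank reaches $T$. The maximum rank grows only through hits, and by one at a time. Hence $\mathsf h\ge T$.

Now let $1\le t<T$. Rank $t+1$ is first reached through a hit by an agent that has rank $t$ and owns link $t+1$. This agent does not own link $t$, so it acquired rank $t$ from a transmission by an agent of rank exactly $t$. These transmissions are distinct for distinct $t$. Hence $\mathsf m\ge T-1$.

Consequently, on the event of Lemma 7, either of the conditions $\mathsf h<T$ and $\mathsf m<T-1$ implies that some $\|x^i_k\|>\varrho$ or that all $j(x^i_k)<T$. In both cases, (20) and (22) give

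$$\sum_{i,k}\|\nabla F(x^i_k)\|^2\ge nK\eta^2.$$

Thus $\bar R_K\ge\eta^2/2$ whenever $\mathbb P(\mathsf h\ge T)\le1/4$ or $\mathbb P(\mathsf m\ge T-1)\le1/4$.

For (a), Markov's inequality now gives

$$\bar R_K\ge\min\Big\{\frac{\eta^2}2,\ \frac{\nu^2T}{288nK}\Big\}.$$

Take $N=\lceil(nK/(\Delta\nu^2))^{1/11}\rceil$. Both terms are then at least a constant, depending only on $q$, times $N^{-6}$.

For (b), take $N=\lceil(200M/\Delta)^{1/5}\rceil$. Then $T-1\ge4M$, so Markov's inequality gives $\bar R_K\ge\eta^2/2=a^2N^{-6}/512$. □

For a fixed network, Theorems 1 and 3 show that the optimal rate $K^{-6/11}$ takes $\Theta(K^{5/11})$ transmissions. We finally compare this with periodic communication.

**Corollary 2:** Suppose that an algorithm transmits only at multiples of a period $P\le K$, which may depend on $K$. Then $\bar R_K\ge c'P/K$, where $c'>0$ does not depend on $P$ or $K$. In particular, $\bar R_K=O(K^{-6/11})$ requires $K/P=\Omega(K^{6/11})$.

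**Proof:** The first $P$ iterations contain at most $n$ transmissions. Theorem 3(b), with horizon $P$ and a fixed sufficiently large $M\ge n$, gives $\bar R_P\ge c'$. The claim follows from $KR_K\ge PR_P$. □

This corollary concerns constant periods. It makes no claim about nonuniform schedules that are fixed in advance.

## 5. Conclusion

For costs with Lipschitz derivatives up to any fixed order $q\ge3$, we determined the dimension-free minimax time-averaged gradient on a fixed network. For large $K$ and $M$, it is $\Theta(K^{-6/11}+M^{-6/5})$, and no triggering rule improves this order. The method that attains it also removes the logarithmic gap in the exact first-order complexity.

Three limitations remain. The transmission terms in (2) differ by the factor $n^{6/5}$, so the optimal dependence on the network is not determined. The lower bounds use very large dimensions and do not apply to scalar problems such as the first example in [3]. Finally, our constants are far too large for direct use, and we have not tested a tuned version numerically.
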